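# RXTX Is Optimal Without Transposed Products

Claude

*Autonomous unpublished manuscript*

## Abstract

The algorithm RXTX of Rybin, Zhang and Luo obtains each upper block of $XX^t$, for a $4\times4$ block matrix $X$, as a linear combination of 34 block products. We prove that no scheme of this form has fewer than 34 products, over any field. Equivalently, the product of an upper triangular and a general $4\times4$ matrix has tensor rank exactly 34. We deduce that the known constant $22/37$ relative to Strassen's algorithm is optimal for such schemes, provided that recursive calls enter only diagonal blocks. The bounds do not cover schemes that also use transposes of their products. The proof uses no computer search.

## 1 Introduction

| $4\times4$ schemes of RXTX type, any field | RXTX | Best known scheme | Lower bound from earlier results | This paper |
|---|---|---|---|---|
| Number of products | 34 | 34 | 32 | **34** |
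| Asymptotic constant | $26/41$ | $22/37$ | $22/39$ | **22/37** |

*Table 1: Upper and lower bounds. The second row assumes that recursive calls enter only diagonal blocks and that the other products use Strassen's algorithm.*

Rybin et al. [2025] found RXTX by combining reinforcement learning with integer programming. It uses 34 block products, where two levels of the earlier recursion use 40. An extensive flip graph search by Khoruzhii et al. [2025] found schemes with more recursive calls, but it also stopped at 34 products. We show that both searches reached the optimum.

Split $X$ into $4\times4$ blocks and let $C=XX^t$. A **scheme of RXTX type** over a field $\mathbb F$ is a list of products $m_r=L_rR_r^t$, where $L_r$ and $R_r$ are $\mathbb F$-linear combinations of the 16 blocks. Every $C_{ij}$ with $i\le j$ must be a fixed linear combination of the $m_r$, for blocks of all sizes. We prove that such a scheme has at least 34 products.

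Two parts of this definition are essential.

- If the transposes $m_r^t$ may also be used, then 32 products suffice over $\mathbb Q$ [Yang and Jang, 2026]. Our theorem shows that any improvement on 34 requires them.
- If the blocks are commuting scalars, then the identity of Winograd [1968] gives 14 multiplications for each pair of columns, and 28 in total.

### 1.1 Related Works

Recursion on $2\times2$ blocks gives the constant $2/3$ [Arrigoni et al., 2021]. Dumas et al. [2023] obtain $1/2$ over $\mathbb C$ and finite fields, together with a partial optimality result for $2\times2$ blocks. Over the reals, RXTX gives $26/41$, Khoruzhii et al. give $22/37$, and Yang and Jang give $18/35$ with transposed products. Yang and Jang also prove that a real $4\times4$ scheme needs at least 17 products that are not of the form $LL^t$.

Our problem reduces to the product of a $3\times4$ and a $4\times3$ matrix with one output omitted, for which we need the lower bound 26. The bound of Bläser [2003] is 24 even when no output is omitted. The closest recent results concern products with one dimension equal to two [Tsyganov et al., 2026; Yang, 2026]. Tsyganov et al. show that the $3\times2$ by $2\times m$ product has rank greater than $24m/5$. Taking $m=4$ and substituting 12 variables gives the 32 of Table 1. For computer-assisted bounds over $\mathbb F_2$, see Wang [2026] and Tomar [2026].

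We use the substitution method of Pan [1966] and the three-slice matrix behind the equations of Strassen [1983], in its form as a Koszul flattening [Landsberg and Ottaviani, 2015]. Usually one wants this matrix to have large rank. We choose slices for which its rank is small, so that a short algorithm must satisfy additional linear relations. We then rule out those relations.

## 2 Analysis of Schemes of RXTX Type

For vectors $a_i,b_j\in\mathbb F^4$ we consider two bilinear maps:

- $T$ has the ten outputs $a_i\cdot b_j$ with $1\le i\le j\le4$;
- $P$ has the eight outputs of $T$ other than $a_1\cdot b_1$ and $a_4\cdot b_4$.

The rank of such a map is the least number of products, each of a linear form in the $a_i$ and a linear form in the $b_j$, whose span contains all outputs.

### 2.1 Number of multiplications

**Theorem 1.** *Over every field, $T$ has rank 34, and every scheme of RXTX type has at least 34 products.*

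*Proof.* Apply a scheme to blocks of size $2\times1$. Let $a_i$ and $b_i$ be the two rows of block row $i$. The $(1,2)$ entry of $C_{ij}$ is $a_i\cdot b_j$. The $(1,2)$ entry of $m_r$ is a form in the $a_i$ times a form in the $b_j$. So a scheme has at least $\operatorname{rank}T$ products. RXTX has integer coefficients, so $\operatorname{rank}T\le34$.

Now take any bilinear algorithm for $T$. Since it computes $a_4\cdot b_4$, four of its left factors have independent restrictions to $a_4$. Substitute for $a_4$ the linear function of $a_1,a_2,a_3$ that makes them vanish. This removes four products and changes no other output. The output $a_1\cdot b_1$ lets us remove four more by substituting for $b_1$. The remaining products compute $P$. By Theorem 3 below, there are at least 26 of them. ∎

The trilinear form $\sum_{i\le j}c_{ij}\,a_i\cdot b_j$ also represents the product of an upper triangular and a general $4\times4$ matrix. That product therefore has rank 34 as well.

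### 2.2 Asymptotic constant

Suppose that a scheme makes $s<49$ recursive calls and computes its other $g$ products by Strassen's algorithm. For $n$ a power of 4, it then uses $(\gamma+o(1))\,n^{\log_27}$ multiplications, where $\gamma=g/(49-s)$. A product that enters only diagonal blocks can be a recursive call, because only its upper triangle is needed. The 8 calls of RXTX are of this kind. So are the 12 calls of the scheme of Khoruzhii et al., which has $g=22$.

**Theorem 2.** *If the recursive calls of a scheme of RXTX type enter only diagonal blocks, then $\gamma\ge22/37$.*

*Proof.* The other $g$ products compute $a_i\cdot b_j$ for $i<j$. Substituting for $a_3$ and $b_2$ removes eight products and leaves a $2\times4$ by $4\times2$ matrix product. Its rank is 14 over every field [Alekseev and Smirnov, 2013], so $g\ge22$. Theorem 1 gives $s\ge34-g$. Hence $\gamma\ge g/(15+g)\ge22/37$. ∎

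## 3 Lower Bound Methodology

**Theorem 3.** *Over every field, $P$ has rank at least 26.*

### 3.1 Description of the method

Extending the field cannot increase the rank, so let $\mathbb F$ be algebraically closed. Throughout the proof, suppose that $P$ has an algorithm with $R\le25$ products.

Let $\mathcal X,\mathcal Y$ be three-dimensional spaces containing planes $\mathcal X_0,\mathcal Y_0$. Put
$$W=\mathcal X_0\otimes\mathcal Y+\mathcal X\otimes\mathcal Y_0 .$$
View the inputs as linear maps $A:\mathcal X\to\mathbb F^4$ and $B:\mathcal Y\to\mathbb F^4$, with $\mathcal X_0$ indexing $a_1,a_2$ and $\mathcal Y_0$ indexing $b_3,b_4$. The algorithm consists of nonzero linear forms $u_r,v_r,w_r$ with
$$\sum_{r=1}^R u_r(A)\,v_r(B)\,w_r(x\otimes y)=A(x)\cdot B(y)\qquad(x\otimes y\in W).$$

Collect their values in vectors $u(A),v(B),w(\theta)\in\mathbb F^R$, and write $[x,y]=w(x\otimes y)$. Vectors in $\mathbb F^R$ are multiplied coordinatewise. A product of subspaces means the span of the products. Regarding $v_r$ as an element of $\mathbb F^4\otimes\mathcal Y$ and $u_r$ as an element of $\mathcal X\otimes\mathbb F^4$, we have
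$$\sum_r\big([x,y]\,u(A)\big)_r\,v_r=A(x)\otimes y,\qquad \sum_r\big([x,y]\,v(B)\big)_r\,u_r=x\otimes B(y).\tag{1}$$
To *contract* a relation in $\mathbb F^R$ means to apply one of these two sums to it.

For parameters $(x',y,y')\in\mathcal X\times\mathcal Y\times\mathcal Y_0$, let $Z_U$ be the space of pairs $(A_\bullet,A')$, with $A_x$ linear in $x\in\mathcal X_0$, such that
$$[\tilde x,y]\,u(A_x)=[x,y]\,u(A_{\tilde x}),\qquad [x',y']\,u(A_x)=[x,y]\,u(A')\qquad(x,\tilde x\in\mathcal X_0).\tag{2}$$
Define $Z_V$ by the same equations with $v,B$ in place of $u,A$. When $x'\ne0$ and $y,y'$ are independent, contraction gives
$$A_x(\tilde x)=A_{\tilde x}(x),\qquad A_x(x')=0,\qquad A'|_{\mathcal X_0}=0,\qquad B_x(y)=B_x(y')=0.\tag{3}$$

**Lemma 1.** *Let $S$ be the set of $r$ for which $w_r$ does not vanish on $\mathcal X_0\otimes y+\mathbb F\,x'\otimes y'$. Then*
$$\dim Z_U+\dim Z_V\ge52-2|S|.$$

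*Proof.* Choose a basis $x_1,x_2$ of $\mathcal X_0$, and let $\mathbf w_r=([x_1,y]_r,[x_2,y]_r,[x',y']_r)$. For triples of inputs $\mathbf A,\mathbf B$, put
$$\Phi(\mathbf A,\mathbf B)=\sum_{r\in S}\det\big(u_r(\mathbf A),v_r(\mathbf B),\mathbf w_r\big).$$
Expand the determinants and use (1). This shows that $\Phi$ depends on $\mathbf B$ only through $B_1(y),B_2(y),B_3(y),B_1(y'),B_2(y')$. So $\operatorname{rank}\Phi\le20$.

The determinants also define a nondegenerate form on $\bigoplus_{r\in S}\mathbb F^3/\mathbb F\mathbf w_r$, a space of dimension $2|S|$. The two 36-dimensional spaces of triples map into it with kernels $Z_U$ and $Z_V$. Sylvester's rank inequality gives
$$20\ge(36-\dim Z_U)+(36-\dim Z_V)-2|S|.\qquad∎$$

Thus $\dim Z_U+\dim Z_V\ge2$ for all parameters. We will show that generically $Z_V=0$ (Proposition 7) and $\dim Z_U\le1$ (Proposition 10). This contradiction proves Theorem 3.

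### 3.2 Notation and generic choices

We use the following notation.

- The *top* $\tau_r$ is the restriction of $w_r$ to $\mathcal X_0\otimes\mathcal Y$, viewed as a bilinear form.
- $\alpha$ is the set of $r$ with $\tau_r=0$, and $I$ is its complement. We identify $\mathbb F^I$ with the vectors that vanish on $\alpha$. A bar denotes projection to $\mathbb F^I$.
- $\bar U$ and $\bar V$ are the spaces of all $\overline{u(A)}$ and all $\overline{v(B)}$. By (1), the maps $u$ and $B\mapsto\overline{v(B)}$ are injective.
- $\beta\subseteq I$ is the set of $r$ for which $w_r$ vanishes on $\mathcal X\otimes\mathcal Y_0$. For these $r$ we have $\tau_r(x,y)=\xi_r(x)\eta_0(y)$, where $\ker\eta_0=\mathcal Y_0$.
- $A$ is a *last-row input* if $A|_{\mathcal X_0}=0$. It is *private* if, in addition, $u(A)$ is supported on $\alpha$. Let $\pi$ be the dimension of the space of private inputs.
- $\mathcal M=\{\overline{u(A)}:A\text{ is a last-row input}\}$. It has dimension $4-\pi$.

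Exchanging the two inputs preserves the problem. It exchanges $\alpha$ with $\beta$, and $\pi$ with a number $\pi'$. We may therefore assume $\pi\ge\pi'$.

"Generic" means outside a proper Zariski closed set, which may depend on everything fixed so far. All our conditions are constructible. So a condition that holds on a dense set holds generically, and if one of finitely many conditions holds at each generic point, then a single one of them holds generically. We also use that the solution space of a parametrized homogeneous linear system has its smallest dimension at generic parameters.

We need four standard facts of linear algebra.

- **(F1)** For any two square matrices of the same size, some nontrivial linear combination is singular.
- **(F2)** If two linear maps have dependent values at every point, then they are dependent or their images lie in one line.
- **(F3)** If every map in a pencil has rank at most one, then the images lie in one line or the kernels contain a common hyperplane.
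- **(F4)** A subspace of $\mathbb F^R$ that is stable under multiplication by some vectors has a basis of common eigenvectors. Each multiplier is constant on the support of each eigenvector.

**Lemma 2.**

(a) *For generic $\eta\in\mathcal Y^*$, we have $w(\theta)\,v(\eta\otimes q)\ne0$ for all nonzero $\theta\in W$ and $q\in\mathbb F^4$.*

(b) *For generic $x'\in\mathcal X$, we have $[x',y']\,u(A)\ne0$ for all nonzero $y'\in\mathcal Y_0$ and $A$.*

(c) *For generic $y\in\mathcal Y$, the following holds. If $0\ne x_0\in\mathcal X_0$, $A|_{\mathcal X_0}\ne0$ and $[x_0,y]\,u(A)=0$, then $[x_0,\mathcal Y]\,u(A)=0$.*

(d) *For generic $x\in\mathcal X_0$, the following holds. If $A(x)=0$ and $w(\theta)u(A)=0$ for some nonzero $\theta\in\mathcal X_0\otimes\mathcal Y$, then $A$ is a last-row input.*

*Proof.* For each of the finitely many index sets $K$, let $W_K$ be the common kernel of the $w_r$ with $r\in K$. If $K$ is the support of $u(A)$, then $A\otimes\mathrm{id}$ kills $W_K$ by (1). The analogous statement holds for $B$.

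(a) Choose $\eta$ so that $\mathrm{id}\otimes\eta$ kills no nonzero space $W_K$.

(b) The set of $x$ with $x\otimes y'\in W_K$ for some nonzero $y'\in\mathcal Y_0$ is closed. Choose $x'$ outside those of these sets that are proper. If $[x',y']u(A)=0$, then the set belonging to the support of $u(A)$ is all of $\mathcal X$. Hence $A=0$.

(c) Let $K$ be the support of $u(A)$. The same choice, made for $y$, ensures that every $\tilde y$ has a nonzero $x\in\mathcal X_0$ with $x\otimes\tilde y\in W_K$. For $\tilde y\ne0$ we get $A(x)=0=A(x_0)$, so $x$ is proportional to $x_0$.

(d) For each $K$ with $W_K\cap(\mathcal X_0\otimes\mathcal Y)\ne0$, fix a nonzero $x_K$ in the column space of an element of this intersection. Choose $x$ independent of each $x_K$. For the support $K$ of $u(A)$, the map $A$ kills both $x$ and $x_K$. ∎

### 3.3 The right kernel and the last row

For Lemmas 3 and 4 and Propositions 5 and 7, make the following choices. Take a generic $\eta\in\mathcal Y^*$ and put $\ell=\ker\eta$. Let $y'$ span $\ell\cap\mathcal Y_0$, and take a generic $y\in\ell$. Then:

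- each top has the same rank on $\mathcal X_0\otimes\ell$ as on $\mathcal X_0\otimes\mathcal Y$;
- $\tau_r(\cdot,y)\ne0$ for $r\in I$, and $w_r(\mathcal X\otimes y')\ne0$ for $r\in\alpha$;
- $v_r(\eta\otimes\cdot)\ne0$ for all $r$.

Put $\bar V_\eta=\overline{v(\eta\otimes\mathbb F^4)}$. For a subspace $Q\subseteq\mathbb F^4$, fixed before $y$ is chosen, let
$$Z(Q)=\{\zeta\in\mathbb F^I:\ \zeta\,[\mathcal X_0,y]\subseteq\overline{v(\eta\otimes Q)}\}.$$
Write $\zeta[x,y]=\overline{v(\eta\otimes q_x)}$. The vector $\zeta$ and the linear map $x\mapsto q_x$ determine each other.

For $x'\ne0$, equations (2) and (3) embed $Z_V$ in $Z(\mathbb F^4)$, with
$$B_x=\eta\otimes q_x,\qquad \overline{v(B')}=\zeta[x',y'].$$

**Lemma 3.** *If $\dim Q\ge2$, then $\dim Z(Q)\le\dim Q-2$.*

*Proof.* Suppose first that $\tau_r$ has rank one for every $r\in I$ with $v_r(\eta\otimes Q)\ne0$. Then the relation
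$$[\tilde x,y]\,v(\eta\otimes q_x)=[x,y]\,v(\eta\otimes q_{\tilde x})$$
remains true when $y$ is replaced by a vector outside $\ell$, because in each coordinate both sides change by the same factor. Contraction gives $\tilde x\otimes q_x=x\otimes q_{\tilde x}$. Hence $Z(Q)=0$.

Otherwise choose $r$ with $\operatorname{rank}\tau_r=2$ and $v_r(\eta\otimes Q)\ne0$. Since $\overline v$ is injective, there is $r'\in I$ such that $v_r,v_{r'}$ are independent on $\eta\otimes Q$.

For $i\in I$, define a morphism $x_i:\mathbb P(\ell)\to\mathbb P(\mathcal X_0)$. If $\tau_i$ has rank two, let $x_i(\tilde y)=\ker\tau_i(\cdot,\tilde y)$; this is an isomorphism. If $\tau_i$ has rank one, let $x_i$ be constantly its left kernel. Let $E(\tilde y)$ be the space of linear maps $q:\mathcal X_0\to Q$ with
$$v_i(\eta\otimes q_{x_i(\tilde y)})=0\qquad(i\in I).$$
The space $Z(Q)$ embeds in $E(y)$. As $y$ is generic, it suffices to bound $\dim E(y_0)$ for one point $y_0$.

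Since $x_r$ is an isomorphism, there is $y_0$ with $x_r(y_0)=x_{r'}(y_0)=:x$. For $q\in E(y_0)$, the vector $q_x$ lies in a fixed subspace of codimension two in $Q$.

It remains to show that $q_x$ determines $q$. Suppose $q_x=0$. Then each $v(\eta\otimes q_{\tilde x})$ vanishes at all $i\in I$ with $x_i(y_0)\ne x$. The vector $[x,y_0]$ vanishes at all other indices. So $[x,y_0]\,v(\eta\otimes q_{\tilde x})=0$, and Lemma 2(a) gives $q=0$. ∎

**Lemma 4.** *Let $\mathcal X_1\subset\mathcal X$ be a plane, and assume $\mathcal X_1=\mathcal X_0$ or $\alpha=\emptyset$. If $\zeta\in Z(\mathbb F^4)$ and $\zeta[\mathcal X_1,y']\subseteq\bar V$, then $\zeta[\mathcal X_1,y']\subseteq\bar V_\eta$.*

*Proof.* Write $\zeta[x,y']=\overline{v(D_x)}$. For $x,\tilde x\in\mathcal X_1$ and $x''\in\mathcal X_0$, the relations
$$[\tilde x,y']\,v(D_x)=[x,y']\,v(D_{\tilde x}),\qquad [x'',y]\,v(D_x)=[x,y']\,v(\eta\otimes q_{x''})\tag{4}$$
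hold on $I$. By the assumption they hold in all coordinates. Contraction gives $D_x(y')=D_x(y)=0$. ∎

**Proposition 5.** *For generic $(x',y,y')\in\mathcal X_0\times\mathcal Y\times\mathcal Y_0$, we have $\dim Z_V\le1$.*

*Proof.* Otherwise $\dim Z_V\ge2$ at all points of this parameter space. By Lemma 3, $Z(\mathbb F^4)$ then has dimension two, and each of its elements satisfies $\zeta[\mathcal X_0,y']\subseteq\bar V$.

By Lemma 4, the maps $\theta\mapsto\zeta w(\theta)$ form a pencil from $\mathcal X_0\otimes\ell$ to $\bar V_\eta$. Both spaces have dimension four. By (F1), $\zeta w(\theta)=0$ for some nonzero $\zeta$ and $\theta$. As $w(\theta)$ vanishes on $\alpha$, we get $w(\theta)v(\eta\otimes q_x)=0$ for all $x$. This contradicts Lemma 2(a). ∎

Call a vector in $\mathbb F^I$ *pure* if the tops on its support are all proportional.

**Proposition 6.** *Each of the pairs $(\pi,|\alpha|)$ and $(\pi',|\beta|)$ is $(0,0)$, $(0,1)$ or $(1,2)$. If $\pi=1$, then at least one of the following holds:*

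(S1) *$w(\theta)\mathcal M=0$ for some nonzero $\theta\in\mathcal X_0\otimes\mathcal Y_0$;*

(S2) *$\mathcal M$ contains two independent pure vectors.*

*Proof.* For private $A$, equation (1) puts $A(\mathcal X)\otimes\mathcal Y_0$ in the span of the $v_r$ with $r\in\alpha$. Hence $|\alpha|\ge2\pi$.

Choose a generic $x'=x\in\mathcal X_0$, a generic plane $\ell\subset\mathcal Y$, a vector $y'$ spanning $\ell\cap\mathcal Y_0$, and a generic $y\in\ell$. Complete $x$ to a basis $x,\tilde x$ of $\mathcal X_0$. In $\mathbb F^I$ put
$$\rho=[x,y']/[x,y],\qquad\sigma=[\tilde x,y]/[x,y].$$
For an element of $Z_U$, both $A'$ and $A_x$ are last-row inputs, by (3). The vector $\mu=\overline{u(A_x)}\in\mathcal M$ satisfies
$$\rho\mu=\overline{u(A')}\in\mathcal M,\qquad \sigma\mu=\overline{u(A_{\tilde x})},\qquad A_{\tilde x}(x)=0.\tag{5}$$
Let $\mathcal N\subseteq\mathcal M$ be the space of these $\mu$. If $\mu=0$, then all three inputs are private. So $\dim Z_U\le3\pi+\dim\mathcal N$.

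For these parameters $|S|\le25-|\alpha|$. Lemma 1 and Proposition 5 give
$$2+2|\alpha|\le3\pi+\dim\mathcal N+1\le2\pi+5.$$
Thus $2\pi\le|\alpha|\le\pi+1$, which gives the three pairs. We have not used $\pi\ge\pi'$, so the same holds for $(\pi',|\beta|)$.

Now let $\pi=1$. Then $\dim\mathcal M=3$ and $\dim\mathcal N\ge2$. The space
$$\mathcal Z=\{\zeta\in\mathbb F^I:\zeta[x,\ell]\subseteq\mathcal M\}$$
contains $\mathcal N/[x,y]$ and does not depend on $y$. Its dimension is two or three.

*Case $\dim\mathcal Z=2$.* Here $\mathcal N=\mathcal Z[x,y]$ for all generic $y\in\ell$. By (5), $\mathcal Z\,w(\mathcal X_0\otimes\ell)\subseteq\bar U$.

This product lies in $\mathcal M$. Indeed, take $\zeta\in\mathcal Z$, any $x_1,x_2\in\mathcal X_0$ and any basis $y_1,y_2$ of $\ell$, and write $\zeta[x_i,y_i]=\overline{u(A^i)}$. Contracting $[x_2,y_2]u(A^1)=[x_1,y_1]u(A^2)$ gives $A^1(x_2)=0$.

So, with $\mathcal L=w(\mathcal X_0\otimes\ell)/[x,y]$, we have $\mathcal N\subseteq\mathcal L\mathcal N\subseteq\mathcal M$.

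Suppose that $\mathcal N$ and $\mathcal M$ have the same support, and pick $\mu\in\mathcal N$ with this support. As $\dim\mathcal L\mu\le3$, some nonzero $\theta\in\mathcal X_0\otimes\ell$ has $w(\theta)\mathcal M=0$. This is a closed condition on $\ell$, and $\ell$ is generic. It therefore holds for $\mathcal Y_0$ too, which is (S1).

If the supports differ, then $\mathcal L\mathcal N\ne\mathcal M$, so $\mathcal L\mathcal N=\mathcal N$. Tops that are proportional on a generic $\mathcal X_0\otimes\ell$ are proportional. Hence (F4) gives (S2).

*Case $\dim\mathcal Z=3$.* Here $\rho\mathcal M\subseteq\mathcal M$. So $\mathcal M$ is a direct sum of at most three eigenspaces $\mathcal M_i$ of $\rho$, with disjoint supports. By genericity and (F2), the tops on the support of $\mathcal M_i$ are either all proportional, or all of rank one with the same factor in $\mathcal Y^*$. In particular, they span at most two dimensions, and an eigenvector of $\sigma$ in $\mathcal M_i$ is pure.

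The space $\mathcal N$ contains two independent vectors that have at most two nonzero components each. This needs proof only when there are three eigenspaces. In that case, take a plane in $\mathcal N$ and the kernels of two coordinates that are independent on it.

For such a vector $\mu$, the tops on the support of $\sigma\mu$ span at most four of the six dimensions. Equation (5) and Lemma 2(d) give $\sigma\mu\in\mathcal M$. Hence
$$\sum_i\dim(\mathcal M_i+\sigma\mathcal M_i)=\dim(\mathcal M+\sigma\mathcal M)\le4.$$
So all but at most one of the $\mathcal M_i$ are $\sigma$-stable, and the stable ones are spanned by pure vectors. If their total dimension is at least two, we have (S2). Otherwise the tops on the support of $\mathcal M$ span at most three dimensions, which gives (S1). ∎

**Proposition 7.** *For generic $(x',y,y')\in\mathcal X\times\mathcal Y\times\mathcal Y_0$, we have $Z_V=0$.*

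*Proof.* Otherwise $Z_V\ne0$ for all parameters. For $x'\notin\mathcal X_0$, the second equation of (2) forces $v(\eta\otimes q_x)$ to vanish on $\alpha$. If $\alpha=\emptyset$, put $Z=Z(\mathbb F^4)$. Otherwise put $Z=Z(Q)$, where $Q=\ker v_r(\eta\otimes\cdot)$ for one $r\in\alpha$. By Lemma 3, $\dim Z\le2$ in the first case and $\dim Z\le1$ in the second. In both cases every $\zeta\in Z$ has $\zeta[x,y]=v(\eta\otimes q_x)$. So Lemma 2(a) gives
$$\zeta\,w(\theta)\ne0\qquad(0\ne\zeta\in Z,\ 0\ne\theta\in W).\tag{6}$$

Let $W'=\mathcal X_0\otimes y+\mathcal X\otimes y'$, which has dimension five. For $\zeta\in Z$, define $\varphi_\zeta:\mathcal X\to\mathbb F^I/\bar V$ by $\varphi_\zeta(x)=\zeta[x,y']$. Every $x'\notin\mathcal X_0$ is killed by $\varphi_\zeta$ for some $\zeta\ne0$.

*Suppose that $\varphi_\zeta=0$ for some $\zeta\ne0$.* We claim that $\zeta w(W')\subseteq\bar V_\eta$. This contradicts (6), because $\dim\bar V_\eta=4$.

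If $\alpha=\emptyset$, the claim follows from Lemma 4. Otherwise that lemma covers $x\in\mathcal X_0$, and it remains to treat one $x_3\notin\mathcal X_0$. The second relation of (4) holds in all coordinates for $x=x_3$, so $D_{x_3}(y)=0$. The first relation holds on $I$, so
$$\mathcal X_0\otimes D_{x_3}(y')\subseteq\operatorname{span}\{u_r:r\in\alpha\}.$$
If $D_{x_3}(y')\ne0$, then $|\alpha|=2$ and both of these forms $u_r$ vanish on last-row inputs. This is impossible, since $|\alpha|=2$ implies $\pi=1$. So $D_{x_3}(y')=0$, and the claim follows.

*Suppose that $\varphi_\zeta\ne0$ for all $\zeta\ne0$.* Then $\dim Z=2$ and $\alpha=\emptyset$. By (F2), every $\varphi_\zeta$ vanishes on a plane. By Lemma 4, the maps $W'\to\mathbb F^I/\bar V_\eta$ given by $\theta\mapsto\zeta w(\theta)$ all have rank at most one.

By (F3), either $Z\,w(W')$ lies in a five-dimensional space, or $Z\,w(W'')\subseteq\bar V_\eta$ for a four-dimensional $W''\subset W'$. In both cases (F1) contradicts (6). ∎

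### 3.4 The left kernel

Let $(x',y,y')\in\mathcal X\times\mathcal Y\times\mathcal Y_0$ be generic. Put $c=[x',y']$ and $H=[x',\mathcal Y_0]$. The vector $c$ vanishes exactly on $\beta$, and $\dim H=2$. For nonzero $x_0\in\mathcal X_0$, put
$$\mathcal M(x_0)=\{\mu\in\mathcal M:[x_0,\mathcal Y]\,\mu=0\}.$$
These spaces are defined by supports, so there are finitely many of them.

**Lemma 8.**

(a) *The kernel of the product map $\mathcal M\otimes H\to\mathbb F^I$ is zero if $\pi=1$. It has dimension at most one if $\pi=0$.*

(b) *If $\pi=1$, then $\mathcal M(x_0)\ne\mathcal M$ for every $x_0$.*

*Proof.* (a) Let $y_1,y_2$ be a basis of $\mathcal Y_0$. Suppose that $\sum_i[x',y_i]\,\overline{u(A^i)}=0$ for last-row inputs $A^1,A^2$. Contraction gives
$$A^1(x')\otimes y_1+A^2(x')\otimes y_2\in\operatorname{span}\{v_r:r\in\alpha\}.$$
If $\pi=0$, this span has dimension at most one. If $\pi=1$, it equals $A(x')\otimes\mathcal Y_0$ for a nonzero private $A$, so both $A^i$ are private.

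(b) Suppose that $\mathcal M(x_0)=\mathcal M$, and let $K=\{r:\tau_r(x_0,\cdot)=0\}$. Among the inputs with $A(x_0)=0$, consider those for which $u(A)$ is supported on $K$. They include all last-row inputs, so they form a space of dimension $4+d$ with $d\ge0$.

By (1), the $v_r$ with $r\notin K$ span 12 dimensions. For $A(x_0)=0$, the vector $[x_0,y]u(A)$ is a linear dependency among them. These dependencies span $4-d$ dimensions. Hence $R-|K|\ge16-d$.

The span of the $v_r$ with $r\in K$ contains $\mathbb F^4\otimes\mathcal Y_0$. It also contains $A(\mathcal X_0)\otimes\mathcal Y$ for each of the inputs considered above, so its dimension is at least $8+d$. For generic $x\in\mathcal X_0$, the space $[x,y]\mathcal M$ gives three independent dependencies among these $v_r$. Hence $|K|\ge11+d$, and $R\ge27$, a contradiction. ∎

From now on, suppose that $\dim Z_U\ge2$. For an element of $Z_U$, put
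$$\mu=\overline{u(A')}\in\mathcal M,\qquad f(x,\tilde x)=A_x(\tilde x)\quad(x,\tilde x\in\mathcal X_0),$$
and call $(\mu,f)$ a *solution*. By (3), $f$ is a symmetric bilinear map to $\mathbb F^4$. It determines $A_\bullet$, because $A_x(x')=0$. We have
$$c\,u(A_x)=[x,y]\,\mu.\tag{7}$$
By Lemma 2(b) and the genericity of $y$, each of $\mu$ and $f$ determines the other. The solutions form a space of dimension at least $2-\pi$.

For $r\in\beta$, write $v_r=p_r\otimes y_r$ if $v_r$ has rank one, and put $p_r=0$ otherwise. Write $\xi_r^2$ for the form $\xi_r(x)\xi_r(\tilde x)$. The *small spaces* are
$$\mathcal F_0=\operatorname{span}\{\xi_r^2\,p_r:r\in\beta\},\qquad \mathcal F_r=\{\phi\,p_r:\phi\text{ a symmetric form on }\mathcal X_0\}\quad(r\in\beta).$$

If $|\beta|=2$, then the two forms $\xi_r$ are independent. Indeed, in that case $\pi'=1$, so some nonzero $v(B)$ is supported on $\beta$. By (1), $[x,\mathcal Y]\,v(B)\ne0$ for every nonzero $x\in\mathcal X_0$, so the $\xi_r$ have no common zero.

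**Lemma 9.** *There is a small space $\mathcal F$ such that, for generic parameters, some nonzero solution has $f\in\mathcal F$. If $\pi=0$, we may take $\mathcal F=\mathcal F_0$.*

*Proof.* Fix generic $x',y'$. Let $(\mu_i,f_i)$ be solutions for two independent values $y_1,y_2\notin\mathcal Y_0$ of $y$, and let $A^i_\bullet$ be the corresponding inputs. Contract
$$[\tilde x,y_2]\,u(A^1_x)-[x,y_1]\,u(A^2_{\tilde x}).$$
Off $\beta$, use (7). For $r\in\beta$, the first equation of (2) makes $u_r(A^i_x)$ a multiple of $\xi_r(x)$. So, for some scalars $\lambda_r$,
$$f_1(x,\tilde x)\otimes y_2-f_2(x,\tilde x)\otimes y_1=\sum_{r\notin\beta}\frac{(\mu_1-\mu_2)_r}{c_r}\,\tau_r(x,y_1)\,\tau_r(\tilde x,y_2)\,v_r+\sum_{r\in\beta}\lambda_r\,\xi_r(x)\xi_r(\tilde x)\,v_r.\tag{8}$$

**Step 1.** *Suppose that, for generic parameters, the solutions with $\mu$ in a fixed $2k$-dimensional subspace of $\mathcal M$ form a space of dimension at least $k\ge1$. Then the lemma holds with $\mathcal F_0$.*

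Over an open subset of $\mathbb P(\mathcal Y)$, these $\mu$ form a vector bundle $E$ of rank at least $k$. Let $y_1$ be generic. There is a point $y_2\ne y_1$ of this open set with $E(y_1)\cap E(y_2)\ne0$. This is clear if the rank exceeds $k$. If the rank is $k$, the condition is the vanishing of one determinant. That determinant vanishes at $y_2=y_1$, and hence along a curve through $y_1$.

Apply (8) with $\mu_1=\mu_2\ne0$. The forms $\xi_r^2$ are independent, so each $\lambda_rv_r$ lies in $\mathbb F^4\otimes\operatorname{span}(y_1,y_2)$. As $y_1$ is generic, $\lambda_r=0$ unless $v_r$ has rank one. Hence $f_1\in\mathcal F_0$.

Step 1 with $k=2$ settles the case $\pi=0$. So let $\pi=1$. By Step 1 with $k=1$, it suffices to find, for generic parameters, a nonzero solution with one of two properties: $f$ lies in a small space, or $\mu$ lies in one of finitely many fixed proper subspaces of $\mathcal M$.

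**Step 2.** Call a nonzero solution *degenerate* if $f(x_0,\cdot)=0$ for some $x_0\ne0$. Then $A_{x_0}=0$, and (2) gives $[x_0,y]u(A_x)=0$. By Lemma 2(c) and (7), $\mu\in\mathcal M(x_0)$. This subspace is proper by Lemma 8(b). So it is enough to find a degenerate solution.

Suppose that (S1) holds. By (7), each $u(A_x)$ is supported on the union of $\beta$ and the support of $\mathcal M$. Hence $w(\theta)u(A_x)=0$. So every $A_x$ kills the column space of $\theta$, and every nonzero solution is degenerate.

**Step 3.** Suppose that (S2) holds, and let $\mathcal M'$ be the plane spanned by the two pure vectors. We may assume that, for generic parameters, no nonzero solution has $\mu\in\mathcal M'$. Take generic $y_1,y_2$, and scale two nonzero solutions so that $\mu_1-\mu_2\in\mathcal M'$.

Each pure vector contributes a single term to the right side of (8). After zero terms are discarded, that side is
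$$\sum_{k=1}^j\omega_k(x,\tilde x)\,G_k,\qquad 1\le j\le4.$$
Each $\omega_k$ is a bilinear form of rank one. Each $G_k\in\mathbb F^4\otimes\mathcal Y$ is nonzero and does not depend on $y_1,y_2$. At most two terms come from the pure vectors. The others have $G_k=v_r$ and $\omega_k=\lambda_r\xi_r^2$, with $r\in\beta$.

Let $\eta\ne0$ annihilate $y_1$ and $y_2$. It is generic with respect to the $G_k$. So $G_k(\eta)\ne0$ in $\mathbb F^4$, and $\sum_k\omega_k\otimes G_k(\eta)=0$. It follows that
$$\dim\operatorname{span}\{\omega_k\}+\dim\operatorname{span}\{G_k(\eta)\}\le j\le4.$$

We use the following observation. Take a set of the $G_k$ that contains some $v_r$ with $r\in\beta$, and whose values at $\eta$ are proportional. By (F2), its members are all proportional, or they all lie in $p_r\otimes\mathcal Y$. In either case, any combination of them that vanishes at $\eta$ lies in $p_r\otimes\mathcal Y$.

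There are three cases.

- *The $\omega_k$ span a line.* Then $f_1$ is a form of rank one times a vector, so the solution is degenerate.
- *The $\omega_k$ span more than a line, and the $G_k(\eta)$ span a line.* Then $j\ge3$, so some $r\in\beta$ occurs. The observation gives $f_1\in\mathcal F_r$.
- *Both spans are planes.* Then $j=4$, and the two forms $\xi_r^2$ span the first plane. Their multiples are its only forms of rank one. So the terms fall into two groups, each of which vanishes at $\eta$. A single term does not vanish at $\eta$, so each group has two terms. Applying the observation to each group gives $f_1\in\mathcal F_0$. ∎

**Proposition 10.** *For generic $(x',y,y')\in\mathcal X\times\mathcal Y\times\mathcal Y_0$, we have $\dim Z_U\le1$.*

*Proof.* Suppose not, and take $\mathcal F$ from Lemma 9. Fix a generic $x'$ and a generic $c\in H$. Let $\mathcal A$ be the span of the inputs $A_x$ defined by $A_x|_{\mathcal X_0}=f(x,\cdot)$ and $A_x(x')=0$, for $f\in\mathcal F$. Then $\dim\mathcal A\le2$. If $\pi=0$, then $\pi'=0$ and $|\beta|\le1$, so $\dim\mathcal A\le1$.

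For generic $y$, let $\mathcal Z_y$ be the space of $\zeta\in\mathbb F^I$ such that, for some $f\in\mathcal F$,
$$\zeta[x,y]=u(A_x)\qquad(x\in\mathcal X_0).$$
For generic $x$, multiplication by $[x,y]$ embeds $\mathcal Z_y$ in $u(\mathcal A)$. By (2) and (7), a solution with $f\in\mathcal F$ has $\mu=\zeta[x',y']$ for some $\zeta\in\mathcal Z_y$.

So for generic $h\in H$, and therefore for every $h\in H$, there is a nonzero $\zeta\in\mathcal Z_y$ with $\zeta h\in\mathcal M$. Also $\dim\zeta H=2$ for every nonzero $\zeta\in\mathcal Z_y$, by Lemma 2(b).

We will derive the following statement.

> $(*)$ There is a nonzero $A\in\mathcal A$, with $u(A)\in\mathbb F^I$, such that for generic $x$ the line spanned by $c\,u(A)/[x,y]$ is the same for all generic $y$.

This is impossible. It implies that $[x,\mathcal Y]$ has dimension one on the part of the support of $u(A)$ outside $\beta$. So some nonzero $y''\in\mathcal Y_0$ has $[x,y'']u(A)=0$, which gives $A(x)=0$. As $x$ is generic in $\mathcal X_0$ and $A(x')=0$, we get $A=0$.

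*Case $\pi=0$.* The space $\mathcal Z_y$ is spanned by $\zeta=u(A)/[x,y]$, where $A$ spans $\mathcal A$, and $\zeta H\subseteq\mathcal M$. Complete $c$ to a basis $c,h$ of $H$. By Lemma 8(a), the tensor $\zeta c\otimes h-\zeta h\otimes c$ spans the kernel of the product map. That kernel does not depend on $y$, which gives $(*)$.

*Case $\pi=1$.* By Lemma 8(a), the same tensor shows that no nonzero $\zeta\in\mathcal Z_y$ has $\zeta H\subseteq\mathcal M$. Hence $\dim\mathcal Z_y=2$. By (F2), $\mathcal Z_yH$ has dimension at most one modulo $\mathcal M$.

Now $\mathcal Z_y[x,y]=u(\mathcal A)$ for generic $x$. So $\mathcal Z_y$ is stable under $[\tilde x,y]/[x,y]$, where $x,\tilde x$ is a generic basis of $\mathcal X_0$. An eigenvector with eigenvalue $\lambda$ has $f(\tilde x-\lambda x,\cdot)=0$. In a small space, this condition leaves at most one dimension. So the two eigenvalues differ, and the eigenvectors $\zeta_1,\zeta_2$ have disjoint supports $S_1,S_2$.

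A plane has at most one basis with disjoint supports, up to order and scaling. Applying this to $u(\mathcal A)$, we may write $\zeta_i=u(A^i)/[x,y]$, where $A^i$ and $S_i$ depend on neither $x$ nor $y$.

The space $\mathcal Z_yH=\zeta_1H\oplus\zeta_2H$ has dimension four, so it contains the three-dimensional space $\mathcal M$. Let $\mathcal M_i\subseteq\zeta_iH$ be the projection of $\mathcal M$ to $S_i$. By Lemma 8(a),
$$6=\dim\mathcal MH\le\dim\mathcal M_1H+\dim\mathcal M_2H.$$
Each summand is at most $\dim HH\le3$. Hence $\dim\mathcal M_1H=3$, and so $\mathcal M_1=\zeta_1H$.

The space $\mathcal M_1$ does not depend on $y$. It is therefore stable under $[x,y]/[x,\tilde y]$ for generic $y,\tilde y$. Suppose that this ratio does not act as a scalar. Then, by (F4), some basis $h_1,h_2$ of $H$ makes the supports of $\zeta_1h_1$ and $\zeta_1h_2$ disjoint. This gives $\zeta_1h_1h_2=0$ and $\dim\mathcal M_1H\le2$, a contradiction. So the ratio acts as a scalar, and $(*)$ holds for $A^1$. ∎

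Propositions 7 and 10 contradict Lemma 1. This completes the proof of Theorem 3.

### 3.5 Example: RXTX in this notation

The products $m_1,\dots,m_{26}$ of Algorithm 1 in Rybin et al. [2025] compute $P$. Here $\alpha=\{25,26\}$ and $\beta=\{19,22\}$.

The block $X_{10}$ occurs in the left factors of $m_{25}$ and $m_{26}$ only. If $X_6=-X_7$ and all other blocks are zero, then only the right factors of $m_{19}$ and $m_{22}$ survive. So $\pi=\pi'=1$. The left occurrences of $X_9$ and $X_{12}$ give two pure vectors, supported on $\{4,18,20\}$ and $\{3,17,24\}$. Thus RXTX has the structure (S2), which is the longest case of the proof.

With 26 products and generic parameters, Lemma 1 gives only $\dim Z_U+\dim Z_V\ge0$. Saving one more product would raise the right side to 2.

## 4 Conclusion

Over every field, 34 is the least number of products in a $4\times4$ scheme of RXTX type. When recursive calls enter only diagonal blocks and the other products use Strassen's algorithm, $22/37$ is the least constant of such a scheme. A search for fewer products must leave this class, for example by admitting transposed products. We do not determine the optimum for that larger class or for larger block sizes.
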